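\documentclass[onecolumn,aps,floatfix]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Limits of the prior knowledge in neuro-integrators for aggregation kinetics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Knowledge-informed neuro-integrators forecast aggregation with a source of monomers by extrapolating $U(t)=-\log W(t)$, where $W(t)$ is the slope of the logarithm of the size distribution. They rely on a conjecture that the time derivatives of $U$ alternate in sign, and they impose the first three signs. We determine how far this knowledge can be extended, taking for $W$ the exact decay rate, which is the limit of the fitted slope as the density cut-off tends to zero. For the constant kernel and mono-disperse initial data, exactly seven signs hold at all times for every intensity of the source. The eighth fails for strong sources, and the transient that must be discarded before the $r$-th sign holds then grows linearly in $r$. For the parameters of the original constant-kernel experiment, and for all weaker sources, we prove the conjecture at every order. With a cut-off $\varepsilon\leq10^{-7}$, however, the visible front in that experiment recedes at times of order $\varepsilon^{-1/3}$. For a standard class of kernels of degree $0\le\lambda<1$ we prove that $U(t)=\frac{2}{1-\lambda}\log t+O(1)$. Only the first sign is valid throughout this class: for the sum kernel with $\lambda$ close to one, there is a training interval from which every accurately trained concave predictor underestimates the cluster size by a factor exponential in $1/(1-\lambda)$.
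\end{abstract}

\maketitle

\section{Introduction}

Aerosols, colloids and growing surfaces are often fed with small particles, which then merge into ever larger clusters \cite{KRB}. Such systems are modelled by the Smoluchowski equations with a source. The number of equations that matter grows with the size of the largest clusters, so direct simulation over long times is expensive.

Lukashevich, Tyukin and Brilliantov \cite{LTB} proposed to replace most of this simulation by extrapolation; see also \cite{PINN}. Their neuro-integrator fits a straight line to the logarithm of the size distribution above a small cut-off. A sigmoid network then continues the logarithms of the two parameters of this line in time. Since data on a short interval do not determine the continuation, the network is given prior knowledge. The authors conjectured that both logarithms grow like a sublinear power of time, or logarithmically, and that their successive derivatives alternate in sign. The first three signs are enforced by the loss function.

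The method could be improved in three evident ways: by enforcing more signs, by extending the horizon, and by treating more kernels. Each of these makes sense only if the enforced inequalities are true. In this work we prove a limit in each direction.

\begin{itemize}
\item {\it More signs.} For the constant kernel, in the limit of zero cut-off, the number of signs that hold for every source intensity can be raised from three to seven, and no further (Theorem \ref{thm:seven}). For strong sources the $r$-th sign sets in only after a time of order $r$. For the parameters used in \cite{LTB}, all signs hold at all times (Theorem \ref{thm:all}).

\item {\it Longer horizons.} For the constant kernel and the cut-off $10^{-7}$ used in \cite{LTB}, the largest visible cluster size exceeds $37\,000$ at $t\approx345$, and stays below $28\,000$ for $t\geq4310$ (Theorem \ref{thm:cutoff}). A predictor with an increasing front cannot follow it.

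\item {\it More kernels.} For a standard class of kernels of degree $0\le\lambda<1$, the first sign always holds and the growth is logarithmic (Lemma \ref{lem:rate} and Theorem \ref{thm:log}). For sum kernels with $\lambda$ close to one the second sign already fails, and enforcing it causes an error that is unbounded as $\lambda\to1$ (Theorem \ref{thm:sum}).
\end{itemize}

The conjecture resembles the question, going back to McKean \cite{McKean}, of whether the time derivatives of Boltzmann's $H$-function alternate. That question was answered negatively with an exact solution \cite{Olaussen,Lieb}. Here a single solvable model gives both answers, depending on the intensity of the source.

Section \ref{sec:formal} introduces the equations and the sign conditions. Section \ref{sec:results} states the results, first for the constant kernel and then for other kernels. Section \ref{sec:discussion} discusses their limitations and earlier work, and Section \ref{sec:conclusion} concludes. The proofs are in the Appendix.

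\section{Prior knowledge for aggregation processes}\label{sec:formal}

\subsection{Aggregation processes}

The density $c_k(t)$ of clusters of $k$ monomers satisfies
\begin{equation}\label{eq:smol}
\frac{dc_k}{dt}=\frac12\sum_{i+j=k}K_{ij}c_ic_j-c_k\sum_{j\geq1}K_{kj}c_j+\delta_{k,1},
\qquad c_k(0)=a\,\delta_{k,1},
\end{equation}
where $a\geq0$. All experiments in \cite{LTB} have $a=1$. We consider symmetric kernels with
\begin{equation}\label{eq:class}
(ij)^{\lambda/2}\leq K_{ij}\leq i^\lambda+j^\lambda,\qquad 0\leq\lambda<1 .
\end{equation}
This class contains the kernels $i^\nu j^\mu+i^\mu j^\nu$ with $\mu,\nu\geq0$ and $\mu+\nu=\lambda$. It also contains the three kernels tested in \cite{LTB}, namely $1$, $(ij)^{0.2}$ and $i^{0.5}+j^{0.5}$.

By a solution we mean a non-negative solution whose moments $M_n=\sum_kk^nc_k$ are all locally bounded in time. Since $K_{ij}\leq i+j$, the standard truncation argument provides one \cite{White,Spouge}. Our statements apply to any such solution.

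A system with constant kernel $K$ and source intensity $J$ reduces, by a change of units, to \eqref{eq:smol} with $K_{ij}=1$ and $a=c_1(0)\sqrt{K/J}$. Thus small $a$ means a strong source.

\subsection{The parametrizing network and the decay rate}

Given a cut-off $\varepsilon>0$, the parametrizing network of \cite{LTB} approximates $\log\max\{c_k(t),\varepsilon\}$ by
\begin{equation}\label{eq:relu}
\log\varepsilon+W_\varepsilon(t)\max\{B_\varepsilon(t)-k,0\}.
\end{equation}
The functions to be extrapolated are $-\log W_\varepsilon$ and $\log B_\varepsilon$, up to additive constants. Both have a limit that depends on the solution alone.

\begin{lem}[Decay rate]\label{lem:rate}
Suppose that \eqref{eq:class} holds and $a=1$, or that $K_{ij}=1$ and $a\geq0$. Then for every $t>0$ the limit
\[
W(t)=-\lim_{k\to\infty}\frac{\log c_k(t)}{k}
\]
exists and lies in $(0,\infty)$, and $W$ is non-increasing. If \eqref{eq:relu} is fitted by least squares over $k\ge 1$, then $W_\varepsilon(t)\to W(t)$ and $B_\varepsilon(t)/\log(1/\varepsilon)\to1/W(t)$ as $\varepsilon\to0$.
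\end{lem}

We therefore study the logarithm of the characteristic cluster size,
\[
U(t)=-\log W(t).
\]

\subsection{Sign conditions}

We say that the {\it $r$-th sign holds} on an interval if
\begin{equation}\label{eq:sign}
(-1)^{r-1}U^{(r)}(t)\geq0
\end{equation}
there. When $U$ is not known to be smooth, \eqref{eq:sign} stands for the same inequality for all $r$-th forward differences. The {\it onset time} $t_r$ is the infimum of those $t_0\geq0$ for which the $r$-th sign holds on $(t_0,\infty)$. It is the length of the transient that must be discarded before this sign can be used.

Inequalities between differences pass to pointwise limits. Hence every failure of \eqref{eq:sign} is also a failure for the fitted functions $-\log W_\varepsilon$ and $\log B_\varepsilon$, once $\varepsilon$ is small enough.

\section{Validity of the prior knowledge}\label{sec:results}

\subsection{Sign conditions for the kernel $K_{ij}=1$}

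\begin{thm}[Exactly seven signs]\label{thm:seven}
Let $K_{ij}=1$. Then
\[
(-1)^{r-1}U^{(r)}(t)>0\qquad\text{for all } a\geq0,\ t>0,\ 1\leq r\leq7 .
\]
For all sufficiently small $a\geq0$, the eighth sign fails at $t=5\pi/3$.
\end{thm}

The training in \cite{LTB} omits an initial interval, so one might hope to recover all signs by omitting enough of it. The next result shows that either nothing has to be omitted, or no bounded interval suffices.

\begin{thm}[All signs, or a linear transient]\label{thm:all}
Let $K_{ij}=1$. For each $a\geq0$, exactly one of the following holds:
\begin{itemize}
\item[(i)] $(-1)^{r-1}U^{(r)}(t)>0$ for all $r\geq1$ and $t>0$;
\item[(ii)] there are $c,C>0$, depending on $a$, such that $cr\leq t_r\leq Cr$ for all large $r$.
\end{itemize}
Case (i) holds for every $a\geq1$. Case (ii) holds for all sufficiently small $a$.
\end{thm}

\subsection{The horizon at a finite cut-off}

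The output of \eqref{eq:relu} lies above the cut-off exactly for $k<B_\varepsilon(t)$. The true counterpart of $B_\varepsilon$ is the visible front
\[
k_\varepsilon(t)=\max\{k:\ c_k(t)>\varepsilon\}.
\]

\begin{thm}[The front recedes]\label{thm:cutoff}
Let $K_{ij}=1$, $a=1$ and $0<\varepsilon\leq10^{-7}$. Then
\[
k_\varepsilon\big(1.6\,\varepsilon^{-1/3}\big)\geq0.8\,\varepsilon^{-2/3},
\qquad
k_\varepsilon(t)\leq0.6\,\varepsilon^{-2/3}\quad\text{for all } t\geq20\,\varepsilon^{-1/3}.
\]
\end{thm}

Any non-decreasing prediction of the front is therefore wrong by a factor of at least $\sqrt{4/3}$ at one of the times $1.6\,\varepsilon^{-1/3}$ and $20\,\varepsilon^{-1/3}$. The experiments in \cite{LTB} end at $t=80$, well before these times.

\subsection{Sign conditions for other kernels}

Put $\alpha=1-\lambda$.

\begin{thm}[Logarithmic growth]\label{thm:log}
Suppose that \eqref{eq:class} holds and $a=1$. There is a constant $C_\lambda$ such that, for all $t\geq1$,
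\begin{equation}\label{eq:log}
\frac2\alpha\log t-C_\lambda\ \leq\ U(t)\ \leq\ \frac1\alpha\log\big(1+\alpha(t^2+2t)\big)+\log2 .
\end{equation}
\end{thm}

This rules out a power law for $U$. It also bounds the size of the predictor from below. A one-hidden-layer sigmoid network with $n$ neurons and output weights bounded by $w$ varies by at most $nw$. To follow $U$ on $[1,T]$ with bounded error, it needs $n\geq\frac{2}{\alpha w}\log T-O(1)$.

For sum kernels the upper bound in \eqref{eq:log} becomes sharp as $\lambda\to1$. This bound is convex over a long initial interval.

\begin{thm}[Failure of concavity]\label{thm:sum}
Let $K_{ij}=i^\lambda+j^\lambda$ and $a=1$. For every $u>0$,
\begin{equation}\label{eq:shape}
\lim_{\lambda\uparrow1}\ \alpha\,U\big(u/\sqrt\alpha\big)=\log(1+u^2).
\end{equation}
Consequently:
\begin{itemize}
\item[(i)] for each $r\geq2$ we have $\liminf_{\lambda\uparrow1}\sqrt\alpha\,t_r\geq\cot\frac{\pi}{2r}$;
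\item[(ii)] if $\lambda$ is sufficiently close to one and $\tau=1/(4\sqrt\alpha)$, then every concave function $p$ on $[\tau/2,4\tau]$ satisfies
\[
U(4\tau)-p(4\tau)\geq\frac{0.36}{1-\lambda}-13\max_{[\tau/2,\tau]}|p-U| .
\]
\end{itemize}
\end{thm}

The proportions in (ii), with training on $[\tau/2,\tau]$ and prediction up to $4\tau$, are those used for all three kernels in \cite{LTB}. The bound does not depend on the architecture or on the training procedure.

\section{Discussion}\label{sec:discussion}

The positive statements in Theorems \ref{thm:seven} and \ref{thm:all} concern the exact decay rate. They are not claims about a fit at a fixed cut-off, and Theorem \ref{thm:cutoff} concerns the visible front rather than a particular fit. We have not decided which case of Theorem \ref{thm:all} occurs for intermediate $a<1$. Theorem \ref{thm:sum} gives no explicit range of $\lambda$. In particular, for the kernels $(ij)^{0.2}$ and $i^{0.5}+j^{0.5}$ we prove the first sign and the growth law, while the second and third signs remain open.

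The generating-function solution for the constant kernel with a source is classical \cite{KRB}. We are not aware of an earlier study of the higher derivatives of its decay rate. For general kernels, exponential tails at fixed time were derived heuristically by van Dongen \cite{vD}, and the size scale $t^{2/(1-\lambda)}$ was obtained by Davies, King and Wattis \cite{DKW} from formal asymptotics. Niethammer and Vel\'azquez \cite{NV} proved that self-similar profiles without a source have a decay rate. Ferreira, Franco and Vel\'azquez \cite{FFV} constructed exponentially decaying self-similar solutions with a constant flux. Theorem \ref{thm:log} bounds the decay rate of the mono-disperse solution itself from both sides, without assuming convergence to a self-similar profile.

Several tools in the proofs are borrowed. The series \eqref{eq:series} is a signed analogue of Kendall's identity \cite{Kendall,BKKK}. The dichotomy in Theorem \ref{thm:all} uses the Post--Widder inversion argument \cite{Widder}. Time-integrated estimates like \eqref{eq:L2} are standard in the theory of gelation \cite{EMP}.

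\section{Conclusion}\label{sec:conclusion}

The alternation conjecture of \cite{LTB} is true at every order for the exact decay rate in the constant-kernel experiment that suggested it. It is not a general law of aggregation. If the source intensity may vary, exactly seven signs survive. If the kernel may vary within the class \eqref{eq:class}, only the first one does. The bounds \eqref{eq:log} hold throughout that class and can be used as prior knowledge in place of the higher signs.

\section*{Appendix}

A dot denotes the time derivative, $\E$ and $\Prob$ denote expectation and probability, and $(f*g)(s)=\int_0^sf(s-\sigma)g(\sigma)\,d\sigma$. The letter $C$ stands for constants that may change from line to line. Every decimal below comes from evaluating an explicit elementary expression at a stated point. We use the weak form of \eqref{eq:smol},
\begin{equation}\label{eq:weak}
\frac{d}{dt}\sum_k\varphi_kc_k=\varphi_1+\frac12\sum_{i,j}K_{ij}(\varphi_{i+j}-\varphi_i-\varphi_j)c_ic_j .
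\end{equation}

\subsection{Existence of the decay rate}

{\it Proof of Lemma \ref{lem:rate}.} Write \eqref{eq:smol} as $\dot c_k=Q_k-L_kc_k+\delta_{k,1}$, and fix $T>0$. Since the moments are bounded on $[0,T]$, we have $L_k\leq Ck^\lambda$ and $t|\dot L_k|\leq C_0k$ there. By induction on $k$, $c_k(t)>0$ for $t>0$. Moreover,
\begin{equation}\label{eq:back}
c_k(t)\leq e^{Ck^\lambda}c_k(t')\qquad(0\le t\leq t'\leq T).
\end{equation}

Put $\gamma_k=2k-1+C_0kt$ and $D_k=\gamma_kc_k-t\dot c_k$. We show by induction that $D_k\geq0$ on $[0,T]$. Differentiation gives
\[
\dot D_k+L_kD_k=(C_0k+L_k+t\dot L_k)c_k+(\gamma_k-1)(Q_k+\delta_{k,1})-t\dot Q_k .
\]
If $i+j=k$, then $\gamma_i+\gamma_j=\gamma_k-1$. So the induction hypothesis gives $t\dot Q_k\leq(\gamma_k-1)Q_k$, and the right-hand side is non-negative. As $D_k(0)\geq0$, the claim follows.

For fixed $t>0$ and $k=i+j$ we obtain $\frac12c_ic_j\leq Q_k=\dot c_k+L_kc_k\leq Ckc_k$. Thus $x_k=-\log c_k$ satisfies $x_{i+j}\leq x_i+x_j+\log(C(i+j))$. By a theorem of de Bruijn and Erd\H{o}s \cite{dBE}, if $x_{i+j}\leq x_i+x_j+g(i+j)$ with $g$ increasing and $\sum g(k)/k^2<\infty$, then $x_k/k$ has a limit in $[-\infty,\infty)$. This limit is $W(t)$. It is positive by \eqref{eq:W} and \eqref{eq:Wlow} below, and non-increasing by \eqref{eq:back}.

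Let $\Lambda=\log(1/\varepsilon)$. The data $\max\{\Lambda+\log c_k,0\}$ equal $\max\{\Lambda-Wk,0\}+o(\Lambda)$ uniformly in $k$, and vanish for $k>2\Lambda/W$ when $\Lambda$ is large. The optimal sum of squares is therefore $o(\Lambda^3)$. Hence the fit has error $o(\Lambda)$ at some $k\in[\frac{\Lambda}{5W},\frac{\Lambda}{4W}]$ and at some $k\in[\frac{\Lambda}{2W},\frac{3\Lambda}{4W}]$. These two values force $W_\varepsilon\to W$ and $B_\varepsilon/\Lambda\to1/W$. $\square$

\subsection{The constant kernel and its visible front}

Let $K_{ij}=1$. By \eqref{eq:weak}, the function $g=\sum_kc_k(z^k-1)$ satisfies $\dot g=g^2/2+z-1$, with $g=a(z-1)$ at $t=0$. Writing $z=1+2u^2$, we get
\[
g=2u\tan\Theta(u)=2u\,\frac{\sin ut+au\cos ut}{\cos ut-au\sin ut},\qquad\Theta(u)=ut+\arctan(au).
\]
This function is even in $u$, hence meromorphic in $z$. The equation $\cot ut=au$ has only real roots, because $\operatorname{Im}\cot ut$ and $\operatorname{Im}u$ have opposite signs. So the poles are $z=1+2u_j^2$, where $\Theta(u_j)=(j+\frac12)\pi$ and $j\geq0$. The radius of convergence of the series is $e^{W}=1+2u_0^2$. With $v=1/u_0$ this reads
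\begin{equation}\label{eq:W}
U(t)=\Phi(v),\qquad\Phi(v)=-\log\log\Big(1+\frac2{v^2}\Big),\qquad t=\frac\pi2v-v\arctan\frac av .
\end{equation}

{\it Proof of Theorem \ref{thm:cutoff}.} Let $a=1$. On the circles $|u|=(n+\frac12)\pi/t$ we have $g=O(|u|)$. The residue theorem therefore gives, for $k\geq1$,
\[
c_k(t)=\sum_{j\geq0}\frac{h_k(u_j)}{\Theta'(u_j)},\qquad h_k(u)=\frac{8u^2}{(1+2u^2)^{k+1}},\qquad t\leq\Theta'\leq t+1 .
\]
All terms are positive, and $\frac{\pi}{2(t+1)}\leq u_0\leq\frac{\pi}{2t}$. Hence
\[
c_k(t)\geq\frac{2\pi^2}{(t+1)^3}\exp\Big(-\frac{\pi^2(k+1)}{2t^2}\Big).
\]
For $t=1.6\,\varepsilon^{-1/3}\geq344$ and $k=\lceil0.8\,\varepsilon^{-2/3}\rceil$, this is at least $4.77\,e^{-1.543}\varepsilon>\varepsilon$.

The function $h_k$ is unimodal on $[0,\infty)$, with maximum at most $4/(ek)$. Consecutive points $u_j$ are at least $\pi/(t+1)$ apart. Hence $\sum_jh_k(u_j)\leq\frac{t+1}{\pi}\int_0^\infty h_k+\max h_k$. For $k\geq2$,
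\[
\frac1\pi\int_0^\infty h_k=\frac{\Gamma(k-\frac12)}{\sqrt{2\pi}\,\Gamma(k+1)}\leq\frac{(k-1)^{-3/2}}{\sqrt{2\pi}},
\qquad\text{so}\qquad
c_k(t)\leq\frac{1+1/t}{\sqrt{2\pi}\,(k-1)^{3/2}}+\frac{1.5}{kt}.
\]
For $t\geq20\,\varepsilon^{-1/3}$ and $k\geq0.6\,\varepsilon^{-2/3}$, this is at most $(0.86+0.125)\varepsilon<\varepsilon$. $\square$

\subsection{Seven signs of the function $\Phi$}

Let $Z$ be a random variable with density $1/(\pi^2+z^2)$, and put $\xi=1/(1+e^Z)$. Cauchy's formula in the plane cut along the negative axis gives
\[
\frac1{w-1}-\frac1{w\log w}=\int_0^\infty\frac{dx}{(w+x)\,x\,(\pi^2+\log^2x)}=\E\frac1{w+e^Z}.
\]
With $w=1+s$ this becomes
\begin{equation}\label{eq:stieltjes}
\E\frac1{1+s\xi}=\frac{s}{(1+s)\log(1+s)}=1-\frac s2+\frac{5s^2}{12}-\frac{3s^3}8+\frac{251s^4}{720}-\cdots .
\end{equation}
Integration yields $\E\log(1+s\xi)=\log s-\log\log(1+s)$. Therefore
\begin{equation}\label{eq:mix}
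\Phi(v)=\E\log(v^2+2\xi)-\log2,\qquad
(-1)^{r-1}\Phi^{(r)}(v)=\frac{2(r-1)!}{v^r}\,\E F_r(s\xi),
\end{equation}
where $s=2/v^2$ and $F_r(y)=\operatorname{Re}(1+i\sqrt y)^{-r}$.

The law of $\xi$ is symmetric about $\frac12$. By \eqref{eq:stieltjes}, its second and fourth central moments are $\frac16$ and $\frac{13}{360}$. Put $\xi_\pm=\frac12\pm\sqrt{13/60}$, so that $\xi_-=0.034525\ldots$ For smooth $f$ on $[0,1]$ we have the Gauss and Lobatto inequalities
\begin{align}
\tfrac12\big[f(\tfrac12-\tfrac1{\sqrt6})+f(\tfrac12+\tfrac1{\sqrt6})\big]\leq\E f(\xi)&\leq\tfrac13\big[f(0)+f(\tfrac12)+f(1)\big]&&\text{if } f^{(4)}\geq0,\label{eq:q4}\\
13\,\E f(\xi)&\geq5f(\xi_-)+3f(\tfrac12)+5f(\xi_+)&&\text{if } f^{(6)}\geq0.\label{eq:q6}
\end{align}
Indeed, the rules in \eqref{eq:q4} are exact for cubics, and the rule in \eqref{eq:q6} is exact for quintics. The error of Hermite interpolation, with each interior node doubled, has a constant sign.

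Since $F_r(y)={}_2F_1(\frac r2,\frac{r+1}2;\frac12;-y)$, Euler's transformation shows that
\begin{equation}\label{eq:euler}
(-1)^jF_r^{(j)}(y)\quad\text{has the sign of the polynomial}\quad{}_2F_1\big(\tfrac{1-r}2,-\tfrac r2;\,j+\tfrac12;\,-y\big).
\end{equation}

\begin{lem}\label{lem:Phi}
We have $(-1)^{r-1}\Phi^{(r)}(v)>0$ for all $v>0$ and $1\leq r\leq7$. On the other hand, $\Phi^{(8)}(10/3)>0$.
\end{lem}

{\it Proof of Lemma \ref{lem:Phi}.} Part 1 treats the eighth derivative. Parts 2 and 3 show that $\E F_7(s\xi)>0$ for all $s>0$. The lower orders then follow by integration, because $\Phi^{(r)}(v)\to0$ as $v\to\infty$ for every $r\geq1$.

{\it Part 1.} The value $v=10/3$ corresponds to $s=0.18$. For $r=8$, $j=4$ and $0\le y\leq0.18$, the terms of the polynomial $1-\frac{28}9y+\cdots$ in \eqref{eq:euler} alternate and decrease in modulus. So $F_8^{(4)}>0$ there. From $F_8(y)=(1-28y+70y^2-28y^3+y^4)/(1+y)^8$ we get $F_8(0.09)<-0.488$ and $F_8(0.18)<-0.514$. By \eqref{eq:q4},
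\[
3\,\E F_8(0.18\,\xi)<1-0.488-0.514<0 .
\]

{\it Part 2: $s\leq0.64$.} Write $F=F_7$, so that
\[
F(y)=\frac{1-21y+35y^2-7y^3}{(1+y)^7},\qquad F'(y)=-\frac{28(1-y)(1-6y+y^2)}{(1+y)^8}.
\]
The minimum of $F$ is $F(3-2\sqrt2)=-\cos^8(\pi/8)>-0.531$. By \eqref{eq:euler}, $F''$ has the sign of $1-\frac{21}5y+3y^2-\frac13y^3$. This is positive on $[0,0.3]$ and changes sign once on $[0,0.64]$. In particular, $F(y)\geq1-28y$ on $[0,0.3]$.

Likewise, $F^{(6)}$ has the sign of $1-\frac{21}{13}y+\frac7{13}y^2-\frac7{221}y^3$, which is positive on $[0,0.64]$. By \eqref{eq:q6}, it suffices to show that
\[
G(s)=5F(\xi_-s)+3F(s/2)+5F(\xi_+s)>0 .
\]
On $[0,0.31]$ the function $G$ is convex, since $0.31\,\xi_+<0.3$. At $s=0.26$, the three values of $F$ round to $0.7649$, $-0.4905$, $-0.4539$, and those of $F'$ round to $-24.445$, $-2.171$, $1.549$. So $G(0.26)>0.08$ and $|G'(0.26)|<0.01$. The tangent line at $0.26$ shows that $G>0$ on $[0,0.31]$.

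On $[0.31,0.64]$ we have
\[
G(s)\geq G_1(s):=5-4.84s-1.593+5F(\xi_+s).
\]
There $G_1'$ first increases and then decreases. Also $G_1'(0.31)>0$, because $F'(0.31\,\xi_+)>1.7$. Hence $G_1$ attains its minimum at an endpoint. The values $F(0.31\,\xi_+)>-0.375$ and $F(0.64\,\xi_+)>-0.01$ give $G_1(0.31)>0.03$ and $G_1(0.64)>0.25$.

{\it Part 3: $s\geq0.64$.} The numerator of $F$ is $7(y_1-y)(y_2-y)(y_3-y)$, where
\[
y_1=\tan^2\tfrac{\pi}{14}=0.05209\ldots,\qquad y_2=\tan^2\tfrac{3\pi}{14}=0.63596\ldots,\qquad y_3=\tan^2\tfrac{5\pi}{14}=4.3119\ldots
\]
So $F$ is negative only on $(y_1,y_2)$ and on $(y_3,\infty)$. Put $w=1+\log(28s)$ and $H=\sqrt{\pi^2+w^2}$. We estimate the contributions of three ranges of $y=s\xi$ to $\E F(s\xi)$.

We have $\xi<e^{-Z}$, and $\Prob(Z>z)=\frac1\pi\arctan\frac\pi z$ is convex for $z>0$. By Jensen's inequality, the range $y<y_1$ contributes at least
\[
\E\max\{1-28s\xi,0\}\geq\int_0^1\Prob\Big(Z>\log\frac{28s}h\Big)dh\geq\frac1\pi\arctan\frac\pi w\geq\frac1H .
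\]

Next let $z=\max\{0,\log(s/y_2-1)\}$. On $(y_1,y_2)$ the density of $y$ is at most $1/[y(1-y/s)(\pi^2+z^2)]$. We have $(y_2-y)/(1-y/s)\leq y_2$ and $7y_1y_2y_3=1$. So this range contributes, in modulus, at most
\[
\frac1{\pi^2+z^2}\int_{y_1}^{y_2}\Big(\frac1{y_1}-\frac1y\Big)\frac{dy}{(1+y)^7}
\leq\frac{0.1143\,(19.2-1/0.21)}{\pi^2+z^2}<\frac{1.66}{\pi^2+z^2}.
\]
Here we applied Jensen's inequality to the measure $(1+y)^{-7}dy$ on $(y_1,y_2)$, whose mass is below $0.1143$ and whose mean is below $0.21$. From $s\leq y_2(1+e^z)$ and $\log(1+e^z)\leq\log2+z/2+z^2/8$ we get $w\leq4.58+z/2+z^2/8$. Therefore
\[
1.72\,H\leq1.72\,\big(5.56+z/2+z^2/8\big)\leq\pi^2+z^2 ,
\]
where the last inequality holds because the difference has negative discriminant. The contribution is thus less than $0.97/H$ in modulus.

The range $y>y_3$ occurs only if $s>y_3$, and then $H\leq4.1\log(1+s)$. In this range $-F(y)\leq7(y-y_3)/(1+y)^5\leq0.005/(1+y)$. By \eqref{eq:stieltjes}, its contribution is at most $0.005/\log(1+s)<0.021/H$ in modulus.

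Altogether, $\E F(s\xi)>(1-0.97-0.021)/H>0$. $\square$

\subsection{Dependence on the source intensity}

Let $V$ be the inverse of $\vartheta(v)=v\arctan v$ on $(0,\infty)$. For $a>0$, the solution $v$ of \eqref{eq:W} is $aV(t/a)$. By \eqref{eq:mix},
\begin{equation}\label{eq:Ua}
\frac d{dt}U(at)=\E R_b(V(t))\,V'(t),\qquad R_b(v)=\frac{2v}{v^2+b^2},\qquad b=\frac{\sqrt{2\xi}}a .
\end{equation}

\begin{lem}\label{lem:laplace}
Let $a>0$. There are bounded continuous functions $\eta$ and $\rho$ on $[0,\infty)$ such that, for $t>0$,
\begin{equation}\label{eq:laplace}
V'(t)=\frac2\pi+\int_0^\infty e^{-tx}\eta(x)\,dx,\qquad\frac d{dt}U(at)=\int_0^\infty e^{-tx}\rho(x)\,dx .
\end{equation}
Moreover, $\eta\geq0$ and $\rho(0)=2$. If $a\geq1$, then $\rho>0$.
\end{lem}

{\it Proof of Lemma \ref{lem:laplace}.} The formula
\[
\vartheta(v)=\frac\pi2v-1+\int_0^1\frac{y^2\,dy}{v^2+y^2}
\]
continues $\vartheta$ to the complement of the segment $[-i,i]$, and $\vartheta$ is conformal near infinity. A function that is analytic and zero at $t=\infty$ is, for large $t$, the Laplace transform of its Borel transform. Substituting $t=\vartheta(v)$ in the Borel integral shows that \eqref{eq:laplace} holds for large $t$, with
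\[
\eta=I[1],\qquad\rho=\E\,I[R_b],\qquad I[R](x)=\frac1{2\pi i}\oint e^{x\vartheta(v)}R(v)\,dv .
\]
The contour is a large circle. These functions are entire, and $\rho(0)=2$. Part 2 shows that they are bounded on $[0,\infty)$, so \eqref{eq:laplace} extends to all $t>0$ by analyticity. In the rest of the proof, $s=\pi x/2$.

{\it Part 1: $x\leq2$.} The integral term of $\vartheta$ is the Laplace transform of $\ell(\sigma)=\int_0^1y\sin(y\sigma)\,dy$, and $\E R_b$ is the Laplace transform of $\rho_0(\sigma)=2\,\E\cos(b\sigma)$. Expanding the exponential gives
\begin{equation}\label{eq:series}
\eta(x)=e^{-x}\sum_{n\geq1}\frac{x^n}{n!}\,\ell^{*n}(s),\qquad
\rho(x)=e^{-x}\sum_{n\geq0}\frac{x^n}{n!}\,(\ell^{*n}*\rho_0)(s).
\end{equation}
On $[0,\pi]$ the function $\ell$ is non-negative and concave, and $\sigma/3-\sigma^3/30\leq\ell(\sigma)\leq\sigma/3$. In particular, $\eta\geq0$ on $[0,2]$.

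Now let $a\geq1$. The fourth derivative of $X\mapsto\cos\sqrt X$ is a positive multiple of $X^{-7/4}J_{7/2}(\sqrt X)$, where $J_{7/2}$ is the Bessel function. So it is positive for $\sqrt X<6.9$. For $\sigma\leq\pi$, inequality \eqref{eq:q4} then gives
\[
\rho_0(\sigma)\geq\psi(\sigma/a),\qquad\psi(\sigma)=\cos\beta_-\sigma+\cos\beta_+\sigma,\qquad\beta_\pm=\big(1\pm\sqrt{2/3}\big)^{1/2}.
\]
Since $\frac74(\beta_++\beta_-)<\pi$, we have $\psi>0$ on $[0,\frac74]$. On $[0,2.8]$ the first cosine exceeds $0.36$. On $[2.8,\pi]$ the two cosines exceed $0.22$ and $-0.81$ respectively. Also $\E b^2\leq1$. Hence
\[
\rho_0(\sigma)\geq2-\sigma^2,\qquad\rho_0>0\ \text{ on }[0,\tfrac74],\qquad\rho_0\geq-\tfrac23\ \text{ on }[0,\pi].
\]
For $\frac74\leq s\leq\pi$ it follows that
\[
(\ell*\rho_0)(s)\geq h(s):=\int_0^{\sqrt2}(2-\sigma^2)\,\ell(s-\sigma)\,d\sigma-\frac19\Big(s-\frac74\Big)^2 .
\]
The function $h(s)-\pi/(3s)$ is concave on this interval. The cubic lower bound for $\ell$ gives $h(\frac74)>0.62>4\pi/21$. The bound $\ell\geq1/\pi$ on $[\pi/2,\pi]$ gives $h(\pi)>0.38>1/3$. Hence $h(s)>\pi/(3s)$ on the whole interval, that is, $xh(s)>2/3$.

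We have shown that $\ell*\rho_0\geq0$ on $[0,\pi]$, and that $\rho_0(s)+x(\ell*\rho_0)(s)>0$ for $x\leq2$. So the first two terms of the second series in \eqref{eq:series} have a positive sum, and all other terms are non-negative.

{\it Part 2: $x\geq2$.} We may assume $b\notin\{0,1\}$. Deform the circle into the segment $[-iY,iY]$, passing to the right of the cut and of the poles, together with two horizontal rays going to $-\infty$. By symmetry, $I[R]$ is $\pi^{-1}$ times the imaginary part of the integral over the upper half of this contour. On the segment,
\[
e^{x\vartheta(iy)}=e^{-xy\artanh y}\quad(0<y<1),\qquad
e^{x\vartheta(iy)}=A(y)e^{isy}\quad(y>1),
\]
where $A(y)=e^{-xy\artanh(1/y)}$ increases from $0$ to $e^{-x}$. For $y>1$, let $P(y)$ be the integral of $e^{sv}R(v)$ over the part of the contour beyond $iy$. Integrate by parts and let $Y\to\infty$. The part of the contour beyond $i$ then contributes $\pi^{-1}\operatorname{Im}\int_1^\infty P\,dA$.

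For $R=1$ we have $P(y)=-e^{isy}/s$, so
\[
\pi\eta(x)=\int_0^1e^{-xy\artanh y}\,dy-\frac1s\int_1^\infty\sin(sy)\,dA(y).
\]
This is bounded, and it is at least $\frac12e^{-0.28x}-e^{-x}/\pi>0$.

For $R=R_b$, the form $R_b(v)\,dv$ is real on the imaginary axis. So $[0,i]$ contributes only the half-residue $e^{-xb\artanh b}$, and only if $b<1$. Moving the contour of $P(y)$ to the horizontal ray from $iy$ gives
\[
P(y)=2\pi i\,e^{isb}\,\mathbf 1_{y<b}-e^{isy}\int_0^\infty e^{-su}R_b(iy-u)\,du .
\]
Since $|R_b(iy-u)|\leq1+(2u|y-b|)^{-1/2}$, we get
\[
|P(y)|\leq2\pi\,\mathbf 1_{y<b}+\frac1s+\frac1{\sqrt{x|y-b|}} .
\]
The function $m(y)=y\artanh(1/y)$ satisfies $m\geq1$, $\ 0\leq-m'\leq1/[y(y^2-1)]$ and $e^{-2m}\leq(y-1)/(y+1)$. Hence $A'\leq D:=\frac x4e^{2-x}$. As $dA$ has mass $e^{-x}$,
\[
\int_1^\infty|y-b|^{-1/2}\,dA\leq2D\int_0^{e^{-x}/(2D)}u^{-1/2}\,du=\sqrt{2x}\,e^{1-x}.
\]
Combining these bounds, we obtain
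\begin{equation}\label{eq:Ib}
\Big|I[R_b](x)-\mathbf 1_{b<1}\,e^{-xb\artanh b}\Big|\leq2A(b)\,\mathbf 1_{b>1}+\Big(\frac1{\pi^2}+\frac{\sqrt2\,e}\pi\Big)e^{-x}.
\end{equation}
In particular, $\rho$ is bounded for every $a>0$.

Let $a\geq1$. Then $b\leq\sqrt2$ and $\Prob(b>1)\leq\frac12$, and $A(\sqrt2)\leq0.611\,e^{-x}$. So the right-hand side of \eqref{eq:Ib} has expectation below $1.94\,e^{-x}$. If $Z>0$, then $b<1$ and $b\artanh b\leq b^2/(1-b^2)\leq2/(e^Z-1)$. The events
\[
Z>\sqrt3\,\pi,\qquad\pi<Z\leq\sqrt3\,\pi,\qquad\pi/\sqrt3<Z\leq\pi
\]
have probabilities $\frac16$, $\frac1{12}$, $\frac1{12}$. On them $b\artanh b$ is less than $0.01$, $0.1$, $0.4$ respectively. Therefore, for $x\geq2$,
\[
e^x\rho(x)\geq\frac{e^{0.99x}}6+\frac{e^{0.9x}}{12}+\frac{e^{0.6x}}{12}-1.94>1.98-1.94>0 .\qquad\square
\]

{\it Proof of Theorem \ref{thm:seven}.} The function $v(t)$ in \eqref{eq:W} satisfies $v'>0$ and $(-1)^{j-1}v^{(j)}\geq0$ for all $j\geq1$. For $a>0$ this follows from Lemma \ref{lem:laplace}, and for $a=0$ we have $v=2t/\pi$.

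By Fa\`a di Bruno's formula, $U^{(r)}$ is a combination, with positive coefficients, of terms $\Phi^{(n)}(v)\,v^{(j_1)}\cdots v^{(j_n)}$ with $j_1+\dots+j_n=r$. For $r\leq7$, Lemma \ref{lem:Phi} shows that each non-zero term has the sign $(-1)^{r-1}$. The term $\Phi^{(r)}(v)(v')^r$ is non-zero.

For $a=0$, the time $t=5\pi/3$ corresponds to $v=10/3$, so $U^{(8)}(5\pi/3)>0$. By the implicit function theorem, $v$ is analytic in $(a,t)$ near $(0,5\pi/3)$. The inequality therefore persists for small $a$. $\square$

{\it Proof of Theorem \ref{thm:all}.} For each $a\geq0$, $U'$ is the Laplace transform of a bounded continuous function $\rho_a$ with $\rho_a(0)=2$. For $a>0$ take $\rho_a(x)=\rho(ax)$. For $a=0$, formula \eqref{eq:mix} gives $\rho_a(x)=2\,\E\cos(\pi x\sqrt{\xi/2})$. If $X_r$ is a sum of $r$ independent standard exponential variables, then
\[
(-1)^{r-1}U^{(r)}(t)=\frac{(r-1)!}{t^r}\,\E\rho_a(X_r/t).
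\]
If $\rho_a\geq0$, this gives (i). By Lemma \ref{lem:laplace}, that is the case for $a\geq1$.

Otherwise $\rho_a(x_0)<0$ for some $x_0>0$. At $t=r/x_0$ the expectation tends to $\rho_a(x_0)$ by the law of large numbers. Hence $t_r\geq r/x_0$ for large $r$.

For the upper bound, choose $x_1>0$ with $\rho_a\geq1$ on $[0,x_1]$. Markov's inequality gives $\Prob(X_r/t>x_1)\leq r/(tx_1)$. As $\rho_a$ is bounded, the expectation is positive for $t\geq Cr$. This proves (ii). For small $a$, case (i) is excluded by Theorem \ref{thm:seven}. $\square$

\subsection{Growth bounds for other kernels}

In this subsection $a=1$ and \eqref{eq:class} holds. Put
\[
M=M_1=t+1,\qquad S(t)=\big(1+\alpha(t^2+2t)\big)^{1/\alpha},\qquad\text{so that}\quad\dot S=2MS^\lambda .
\]

{\it Proof of Theorem \ref{thm:log}. Part 1: the upper bound.} Let $d_1=1$ and $d_n=(2n-3)!!$ for $n\geq2$. The series $d(z)=\sum_{n\ge1} d_nz^n/n!=1-\sqrt{1-2z}$ satisfies $(d'-1)d=2(zd'-d)$. Comparing coefficients gives
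\[
\sum_{l=1}^{n-1}\binom nld_{l+1}d_{n-l}=2(n-1)d_n .
\]
We claim that
\begin{equation}\label{eq:moments}
M_n\leq d_nMS^{n-1}\qquad(n\geq1).
\end{equation}
This holds for $n=1$, and for all $n$ at $t=0$. For $n\geq2$, formula \eqref{eq:weak} and H\"older's inequality give
\[
\dot M_n\leq1+\sum_{l=1}^{n-1}\binom nlM_{l+\lambda}M_{n-l}\leq1+\sum_{l=1}^{n-1}\binom nlM_l^\alpha M_{l+1}^\lambda M_{n-l}.
\]
If each moment on the right is replaced by its bound \eqref{eq:moments}, the result is at most
\[
1+2(n-1)d_nM^2S^{n-2+\lambda}\leq\frac d{dt}\big(d_nMS^{n-1}\big).
\]
So \eqref{eq:moments} follows by induction on $n$ and comparison of scalar differential equations. Summing it gives $\sum_kc_k(e^{qk}-1)\leq M\,d(qS)/S<\infty$ for $0<q\leq1/(2S)$. Hence
\begin{equation}\label{eq:Wlow}
W(t)\geq\frac1{2S(t)}\qquad(t>0).
\end{equation}

{\it Part 2: the lower bound.} Fix $T>0$ and $0<q<W(T)$. Put $\Xi=\sum_kc_k(e^{qk}+e^{-qk}-2)$. By \eqref{eq:back}, a slightly larger exponential moment is bounded on $[0,T]$, so \eqref{eq:weak} applies to $\Xi$. For $\varphi_k=e^{\pm qk}-1$ we have $\varphi_{i+j}-\varphi_i-\varphi_j=\varphi_i\varphi_j$. Also $e^x+e^{-x}-2\leq x^{\lambda/2}(e^x-1)$ for $x>0$. Thus
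\[
\dot\Xi\geq\frac12\Big(\sum_kk^{\lambda/2}(e^{qk}-1)c_k\Big)^2\geq\frac12q^{-\lambda}\Xi^2 .
\]
Since $\Xi$ stays finite up to time $T$,
\begin{equation}\label{eq:blow}
\Xi(t)\leq\frac{2q^\lambda}{T-t}\qquad(0\leq t<T).
\end{equation}

For $p>0$ put $\chi_p=\sum_kc_k(1-e^{-pk})$ and $\tilde\chi_p=\sum_kk^{\lambda/2}c_k(1-e^{-pk})$. Then $\dot\chi_p\leq p-\frac12\tilde\chi_p^2$ and $\chi_p(0)\leq p$, so
\begin{equation}\label{eq:L2}
\int_0^T\tilde\chi_p^2\,dt\leq2p(T+1).
\end{equation}
For $x>0$ we have
\[
1-e^{-x}\leq4\sum_{j\geq0}2^{-j}(2^jx)^{\lambda/2}\big(1-e^{-2^jx}\big),
\]
as one sees from the first term with $2^jx\geq1$. Hence $\chi_q\leq4\sum_j2^{-j}(2^jq)^{\lambda/2}\tilde\chi_{2^jq}$. By \eqref{eq:L2} and Minkowski's inequality,
\[
\|\chi_q\|_{L^2(0,T)}\leq4\sqrt{2(T+1)}\;q^{(1+\lambda)/2}\sum_{j\geq0}2^{-j\alpha/2}.
\]
For $T\geq1$ there is therefore a time $t\in[T/4,T/2]$ with $\chi_q(t)\leq Cq^{(1+\lambda)/2}$, where $C$ depends only on $\lambda$. Since $\Xi\geq qM-\chi_q$, inequality \eqref{eq:blow} gives
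\[
\frac{qT}4\leq Cq^{(1+\lambda)/2}+\frac{4q^\lambda}T .
\]
With $X=Tq^{\alpha/2}$ this reads $X/4\leq C+4/X$, so $X$ is bounded. Letting $q\uparrow W(T)$ yields $W(T)\leq CT^{-2/\alpha}$. $\square$

{\it Proof of Theorem \ref{thm:sum}.} The upper bound in \eqref{eq:shape} follows from \eqref{eq:Wlow}.

For the sum kernel, $\dot M_2=1+2MM_{2-\alpha}$. H\"older's inequality gives $M_2^{1+\alpha}\leq M_{2-\alpha}M_3^\alpha$, and \eqref{eq:moments} gives $M_3\leq3MS^2$. Therefore
\[
\frac d{dt}M_2^{-\alpha}\leq-2\alpha M\,(3MS^2)^{-\alpha}=(3M)^{-\alpha}\frac d{dt}S^{-\alpha}.
\]
As $M$ increases and $S^{-\alpha}$ decreases, integration yields
\[
M_2(t)^{-\alpha}\leq1-\big(3M(t)\big)^{-\alpha}\big(1-S(t)^{-\alpha}\big).
\]
Take $T=u/\sqrt\alpha$ and $t=T-1$. The right-hand side tends to $1/(1+u^2)$ as $\alpha\to0$. Since $\Xi\geq q^2M_2$, inequality \eqref{eq:blow} gives $W(T)^{1+\alpha}\leq2/M_2(T-1)$. This proves the lower bound in \eqref{eq:shape}.

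For $f(u)=\log(1+u^2)$ we have
\[
(-1)^{r-1}f^{(r)}(u)=2(r-1)!\,(1+u^2)^{-r/2}\cos\Big(r\arctan\frac1u\Big).
\]
If $r\geq2$, this is negative for $u$ just below $\cot\frac\pi{2r}$. A forward difference of $f$ with a small step has the wrong sign there. By \eqref{eq:shape}, so does the corresponding difference of $U$ when $\alpha$ is small. This proves (i).

A concave function satisfies $p(4\tau)\leq7p(\tau)-6p(\tau/2)$. Statement (ii) now follows from \eqref{eq:shape}, because
\[
f(1)-7f(\tfrac14)+6f(\tfrac18)=\log2-7\log\tfrac{17}{16}+6\log\tfrac{65}{64}>0.361 .\qquad\square
\]

\end{document}
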